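# Global Convergence of Stochastic Gradient Descent with Heavy-Tailed Data: Exact Step-Size Conditions and ReLU Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Convergence theorems for Stochastic Gradient Descent (SGD) pair a step-size condition $\sum_t\epsilon_t^p<\infty$ with a bound on the $p$-th or a higher moment of the stochastic gradient. In non-convex problems they yield only a critical point. We show that plain SGD can become a global optimizer when the moment bound fails at the spurious minima, as it naturally does in regression with heavy-tailed inputs.

Suppose the stochastic gradient has tail index $\alpha>1$, has lighter tails at the global minimizers, and can lower the loss from every other critical point in one large step. Then SGD converges almost surely to a global minimizer if $\sum_t\epsilon_t^{\alpha}=\infty$ and $\sum_t\epsilon_t^{3\alpha/2}<\infty$. For noisy nonlinear regression with Student-$t$ measurements and a nondegenerate spurious minimum, both conditions are also necessary. We further prove that SGD with Student-$t$ inputs and slowly decaying polynomial step-sizes learns a sum of $k$ linearly independent ReLU neurons in high dimension, with no over-parameterization and no special initialization. Gaussian inputs give the same population loss, yet with them the same algorithm can fail.

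## 1 Introduction

The classical analysis of SGD (Robbins and Monro, 1951) requires $\sum_t\epsilon_t=\infty$ and $\sum_t\epsilon_t^2<\infty$. Jin et al. (2025) work with the relaxed condition $\sum_t\epsilon_t^p<\infty$, $p>2$, and show that the accompanying moment bounds are needed only *locally*, on a region containing the critical points.

This locality raises a question. What happens if the noise has enough moments at some critical points and too few at others?

The situation arises naturally. A least-squares gradient is a residual times a feature vector. At a wrong parameter both factors grow with the input, whereas at the true parameter the residual is only label noise. With heavy-tailed inputs, the noise is therefore heavier at a spurious minimum than at the global one. We show that a suitable step-size turns this difference into global convergence.

**Related Works.** Convergence to critical points beyond the Robbins–Monro conditions is studied by Benaïm (1999), Mertikopoulos et al. (2020) and Jin et al. (2025). Nguyen et al. (2026) study the trade-off between moments and step-sizes in stochastic approximation. Classical global convergence theorems concern annealing with logarithmic cooling (Hajek, 1988; Gelfand and Mitter, 1991).

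Heavy tails make escape times polynomial in the step-size. Nguyen et al. (2019), Wang et al. (2021) and Wang and Rhee (2025) describe the resulting motion between basins for small constant step-sizes, where wide minima are favored. For one-dimensional Lévy-driven diffusions with polynomial cooling, Pavlyukevich (2008) identified a slow and a fast regime, and showed that the limit law does not concentrate on the global minima. Pavlyukevich (2007) proposed a search method with a deliberately state-dependent tail index, so the idea of selecting minima through their tails is his. Wojtowytsch (2021) proved global convergence with non-vanishing step-sizes, for noise that vanishes at the optimum and is assumed to be uniformly spread out elsewhere. We share his scheme of repeated attempts followed by capture. Our barriers at regular values develop the up-crossing argument of Jin et al. (2025).

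The ReLU model studied below has spurious minima (Safran and Shamir, 2018; Arjevani and Field, 2020). Known recovery guarantees for such networks use, for example, a tensor initialization (Zhong et al., 2017) or a modified loss (Ge et al., 2018).

**Our Contributions.**

**1.** We prove almost sure convergence of unmodified SGD to a global minimizer (Theorem 3.1). The gradient noise may have infinite variance and need not vanish at the optimum.

**2.** We show that both step-size conditions are sharp (Theorem 3.2). For nonlinear regression this gives a necessary and sufficient condition for global convergence (Theorem 3.3).

**3.** We prove global convergence for exactly parameterized ReLU networks, in an explicit range of step-size exponents that does not depend on the dimension (Theorem 3.4). No spreading property of the noise is assumed here.

## 2 Preliminaries

**Problem Formulation.** We minimize $f:\mathbb R^d\to\mathbb R$, with infimum $f^*$. The samples $\xi_t$ are i.i.d., and $\mathbb E\,g(\theta;\xi)=\nabla f(\theta)$.

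> **Algorithm 1 (SGD).** Fix $\theta_1$. For $t\ge1$, set $g_t=g(\theta_t;\xi_t)$ and $\theta_{t+1}=\theta_t-\epsilon_tg_t$.

We write $\mathbb E_t$ and $\mathbb P_t$ for conditioning on $\xi_1,\dots,\xi_{t-1}$. The *drift* of a function $U$ is $\mathbb E_tU(\theta_{t+1})-U(\theta_t)$. Positive constants $c,C$ may change from line to line, but depend neither on $t$ nor on the current iterate.

A family of nonnegative random variables has *$\alpha$-tails* if $\mathbb P(X>x)\le Cx^{-\alpha}$ for all $x>0$, with one constant $C$. Given $\alpha>1$, we fix $\beta\in(1,\min\{\alpha,2\})$. Such a family has bounded $\beta$-th moments.

A critical point $\theta^*$ is a *nondegenerate minimum* if, for some $\mu>0$ and all $\theta$ near $\theta^*$,
$$\langle\nabla f(\theta),\theta-\theta^*\rangle\ge\mu\|\theta-\theta^*\|^2 .$$
It *traps* SGD if it has a *trapping ball*. This is an open ball about $\theta^*$ such that SGD, started anywhere in the ball at any time after some $t_0$, converges to $\theta^*$ with probability at least $1/2$.

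The *Student law* on $\mathbb R^n$ with $\nu>2$ degrees of freedom has density proportional to $(1+\|x\|^2/(\nu-2))^{-(\nu+n)/2}$. Its covariance is the identity, and $\|x\|^2$ has tail index $\nu/2$.

### 2.1 Step-size Conditions

**Setting 1.** The step-sizes are positive, nonincreasing, tend to zero, and satisfy $\sum_t\epsilon_t=\infty$. We write
$$S(p):=\sum_{t\ge1}\epsilon_t^p .$$

Setting 1 is assumed throughout. Table 1 summarizes Theorems 3.1 and 3.2 for $\epsilon_t=t^{-q}$.

| Range of $q$ | Noise vanishes at the optimum | Noise persists at the optimum |
|---|---|---|
| $(1/\alpha,\,1]$ | spurious minima trap | spurious minima trap |
| $(2/(3\alpha),\,1/\alpha]$ | global convergence | global convergence |
| $(0,\,2/(3\alpha)]$ | global convergence | no convergence to the optimum |

*Table 1: Behavior of SGD with tail index $\alpha$.*

## 3 Assumptions and Results

### 3.1 Assumptions

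Fix $\alpha>1$.

**Assumption 3.1 (Loss Function).**

(a) $f$ is bounded below and $\nabla f$ is Lipschitz.

(b) $f$ is coercive, and $\{\|\nabla f\|<\eta\}$ is bounded for some $\eta>0$. If $\alpha\le2$, then also $f-f^*\le C(1+\|\nabla f\|^2)$.

(c) Every global minimizer is a nondegenerate minimum.

**Assumption 3.2 (Stochastic Gradient).**

(a) *Weak growth.* The family $\|g(\theta;\xi)\|/(1+\|\nabla f(\theta)\|)$, $\theta\in\mathbb R^d$, has $\alpha$-tails.

(b) *Improving steps.* For each critical point $\bar\theta$ with $f(\bar\theta)>f^*$, there are $c>0$ and a non-critical value $\ell<f(\bar\theta)$ such that
$$\mathbb P\big(f(\theta-\epsilon g(\theta;\xi))\le\ell\big)\ge c\,\epsilon^\alpha$$
for all $\theta$ near $\bar\theta$ and all small $\epsilon>0$.

(c) *Lighter noise at the optimum.* At each global minimizer $\theta^*$, we have $\mathbb E\|g(\theta^*;\xi)\|^{\max\{2,3\alpha/2\}}<\infty$. Moreover, for $\theta$ near $\theta^*$,
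$$\|g(\theta;\xi)-g(\theta^*;\xi)\|\le K(\xi)\|\theta-\theta^*\|,$$
where $K$ has $\alpha$-tails.

The non-global critical points may be degenerate or form continua. The higher moment in (c) is required only at the global minimizers themselves, and it may be infinite at every other point. If $f$ is $C^d$, Sard's theorem lets one drop the word "non-critical" in (b).

### 3.2 Convergence to a Global Minimizer

**Theorem 3.1.** *Let Assumptions 3.1 and 3.2 hold, and let $S(\alpha)=\infty$. Suppose that either $S(3\alpha/2)<\infty$, or $g(\theta^*;\xi)=0$ a.s. at every global minimizer. Then, from every initial point, $\theta_t$ converges almost surely to a global minimizer.*

The two conditions have the Robbins–Monro form, with the exponents $(1,2)$ replaced by $(\alpha,3\alpha/2)$. They do not involve the depth of the spurious minima.

*Proof.* **Phase I (Trapping).** The following lemma is proved in Appendix B.2.

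**Lemma 3.1.** *A nondegenerate minimum $\theta^*$ traps SGD in each of these cases:*

1. *the family $\|g(\theta;\xi)\|$, $\theta$ near $\theta^*$, has $\alpha$-tails, and $S(\alpha)<\infty$;*
2. *Assumption 3.2(c) holds at $\theta^*$, and $g(\theta^*;\xi)=0$ a.s.;*
3. *Assumption 3.2(c) holds at $\theta^*$, and $S(3\alpha/2)<\infty$.*

The global minimizers are isolated and form a compact set, so there are finitely many. Let $B$ be the union of their trapping balls. Let $\mathcal C$ be the event of convergence to a global minimizer.

At every late visit to $B$ we have $\mathbb P_t(\mathcal C)\ge1/2$, while $\mathbb P_t(\mathcal C)\to\mathbb I_{\mathcal C}$ a.s. by Lemma A.1(c). It therefore suffices to show that $B$ is visited infinitely often.

**Phase II (Drift away from the critical set).** We construct $\psi\ge0$ such that, for large $t$,
$$\mathbb E_t\psi(\theta_{t+1})\le\psi(\theta_t)-c\,\epsilon_t\min\{\|\nabla f(\theta_t)\|^2,1\}+C\epsilon_t^\beta. \tag{1}$$

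If $\alpha>2$, take $\psi=f-f^*$. Then (1) follows from the descent lemma and Assumption 3.2(a).

If $\alpha\le2$, take $\psi=(1+f-f^*)^{1/2}$. Smoothness gives $\|\nabla f\|^2\le C(f-f^*)$, so $\psi$ is Lipschitz. Together with the descent lemma and concavity of the square root, this yields
$$\psi(\theta+h)-\psi(\theta)-\langle\nabla\psi(\theta),h\rangle\le C\min\Big\{\frac{\|h\|^2}{\psi(\theta)},\|h\|\Big\}\le C\psi(\theta)^{1-\beta}\|h\|^\beta. \tag{2}$$
The drift of $\psi$ is thus at most $-\epsilon_t\|\nabla f\|^2/(2\psi)+C\epsilon_t^\beta\psi$. Since $1\le\psi^2\le C(1+\|\nabla f\|^2)$, we obtain (1).

**Phase III (A staircase of barriers).** The next lemma bounds the rate at which SGD climbs through a regular interval. It is proved in Appendix B.3.

**Lemma 3.2.** *Suppose $[\ell,\ell+\delta]$ contains no critical value. For a sufficiently large $m$, the function*
$$U=\min\{(f-\ell)_+/\delta,\;1\}^m$$
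*has drift at most $C\epsilon_t^\alpha$ everywhere, for all large $t$.*

The critical points outside $B$ form a compact set. Cover it by open sets $O_1,\dots,O_N$ on which Assumption 3.2(b) holds, with levels $\ell_1\le\dots\le\ell_N$ and $\inf_{O_j}f>\ell_j$. The set of critical values is compact. We can therefore choose $\delta>0$ so that each $[\ell_j,\ell_j+\delta]$ contains no critical value and $f>\ell_j+\delta$ on $O_j$. Let $U_j$ be the corresponding barrier.

Suppose $\theta_t\in O_j$.

- For $i\le j$, the barrier $U_i$ is at its maximum value $1$, so its drift is nonpositive.
- An improving step sends $U_j$ to $0$, so the drift of $U_j$ is at most $-c\epsilon_t^\alpha$.
- For $i>j$, the drift of $U_i$ is at most $C\epsilon_t^\alpha$.

Put $G=\sum_j\lambda^jU_j$ with $\lambda>0$ small. Its drift is at most $-c\epsilon_t^\alpha$ on $\bigcup_jO_j$, and at most $C\epsilon_t^\alpha$ everywhere.

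**Phase IV (Conclusion).** Outside $B\cup\bigcup_jO_j$, the gradient norm is bounded away from zero. Set
$$X_t=G(\theta_t)+D\,\epsilon_t^{\alpha-1}\psi(\theta_t)$$
with $D$ large. By (1), Phase III and the monotonicity of $\epsilon_t$, for large $t$ we have
$$\mathbb E_tX_{t+1}\le X_t-c\,\epsilon_t^\alpha+C\,\mathbb I[\theta_t\in B].$$
If $B$ were visited only finitely often with positive probability, Lemma A.1(a) would give $S(\alpha)<\infty$. This is a contradiction. ∎

### 3.3 Necessity of the Step-size Conditions

**Theorem 3.2.** *Let Assumptions 3.1 and 3.2 hold.*

*(a) If $S(\alpha)<\infty$, every nondegenerate minimum traps SGD.*

*(b) Let $\theta^*$ be a global minimizer at which $g(\theta^*;\xi)$ is not a.s. zero. Suppose that, for $\theta\ne\theta^*$ near $\theta^*$ and all $x\ge1$,*
$$\mathbb P\big(\|g(\theta;\xi)\|>x\|\theta-\theta^*\|\big)\ge cx^{-\alpha}. \tag{3}$$
*If $S(3\alpha/2)=\infty$, then $\mathbb P(\theta_t\to\theta^*)=0$.*

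The exponent $3\alpha/2$ has a simple origin. The iterates fluctuate at distance $\sqrt{\epsilon_t}$ from $\theta^*$. From there, a step of unit length has probability of order $(\epsilon_t\sqrt{\epsilon_t})^\alpha$.

*Proof.* Part (a) is case 1 of Lemma 3.1. For (b), put
$$p=3\alpha/2,\qquad a_t=g(\theta^*;\xi_t),\qquad z_t=(\theta_t-\theta^*)/\sqrt{\epsilon_t}.$$
Let $B'$ be a ball about $\theta^*$ on which (3) and Assumption 3.2(c) hold.

**Phase I (The fluctuations persist).** Take a smooth, radial, radially nondecreasing $\chi:\mathbb R^d\to[0,1]$ with $\chi(z)=\|z\|^2$ for $\|z\|\le1/2$ and $\chi(z)=1$ for $\|z\|\ge1$. For $\theta_t\in B'$,
$$\chi(z_{t+1})\ge\chi(z_t-\sqrt{\epsilon_t}\,g_t),\qquad \sqrt{\epsilon_t}\,\|g_t-a_t\|\le\epsilon_tK\|z_t\|.$$
We bound $d_t=\mathbb E_t\chi(z_{t+1})-\chi(z_t)$ from below.

- If $\|z_t\|\ge3$, then $\chi$ can decrease only if $\epsilon_tK>1/3$ or $\sqrt{\epsilon_t}\|a_t\|>1$. Markov's inequality gives $d_t\ge-C\epsilon_t$.
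- If $\|z_t\|\le3$, replacing $g_t$ by $a_t$ changes the expectation by at most $C\epsilon_t\|z_t\|$. Since $a_t$ is centered, Taylor's formula gives $d_t\ge-C\epsilon_t$.
- If $\|z_t\|\le\delta\le1/4$, the same expansion and dominated convergence give $d_t\ge\epsilon_t(\mathbb E\|a_t\|^2-C\delta-o(1))$.

Fix $\delta$ small, and set $I_t=\mathbb I[\|z_t\|>\delta]$ and $X_t=\epsilon_t^{p-1}(1-\chi(z_t))$. For large $t$,
$$\mathbb E_tX_{t+1}\le X_t-c\,\epsilon_t^p+C\epsilon_t^pI_t+C\,\mathbb I[\theta_t\notin B'].$$
Since $S(p)=\infty$, Lemma A.1(a) shows that $\sum_t\epsilon_t^pI_t=\infty$ a.s. on $\{\theta_t\to\theta^*\}$.

**Phase II (Large steps recur).** If $I_t=1$, $\theta_t\in B'$ and $t$ is large, then (3) gives
$$\mathbb P_t(\|\theta_{t+1}-\theta_t\|>1)\ge c\,(\epsilon_t\|\theta_t-\theta^*\|)^\alpha\ge c\,\epsilon_t^p .$$
By Lemma A.1(b), steps longer than $1$ occur infinitely often a.s. on $\{\theta_t\to\theta^*\}$. This event is therefore null. ∎

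### 3.4 Nonlinear Regression

Let $\Phi:\mathbb R^d\to\mathbb R^n$. We observe pairs $(A,Y)$ with $Y=\langle A,\Phi(\theta^\circ)\rangle+\zeta$. Here $A$ has the Student law with $\nu>2$ degrees of freedom. The noise $\zeta$ is independent of $A$, centered, and satisfies $\mathbb E|\zeta|^\nu<\infty$.

Write $F=\Phi-\Phi(\theta^\circ)$, and let $J$ be its Jacobian. Up to an additive constant, the squared loss gives
$$f=\tfrac12\|F\|^2,\qquad g=(\langle A,F\rangle-\zeta)\,J^\top A .$$

**Theorem 3.3.** *Suppose that $J$ is bounded and Lipschitz, and has rank $d$ at the critical points of $f$. Suppose also that $\nabla f$ is Lipschitz and $\|\nabla f(\theta)\|\ge c\|\theta\|-C$. Then SGD converges almost surely to a global minimizer from every initial point if*
$$S(\nu/2)=\infty\qquad\text{and}\qquad\big[\,\zeta=0\ \text{a.s.}\ \text{ or }\ S(3\nu/4)<\infty\,\big]. \tag{4}$$
*If $f$ has a nondegenerate minimum that is not global, then (4) is also necessary.*

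For example, $F(\theta)=\sqrt2\,(\theta_i,\sqrt{20}\sin\pi\theta_i)_{i\le d}$ gives the Rastrigin function, which has exponentially many spurious minima. With label noise, the schedule $t^{-q}$ succeeds on it exactly when $4/(3\nu)<q\le2/\nu$. In particular, $1/\sqrt t$ succeeds exactly when $8/3<\nu\le4$. For $\nu>4$ the gradient noise has finite variance, and every successful schedule violates the Robbins–Monro conditions.

*Proof.* Put $\alpha=\nu/2$.

**Phase I (Growth and moments).** We have $\|F\|\le C(1+\|\theta\|)\le C(1+\|\nabla f\|)$ and $\|\nabla f\|\le C\|F\|$. These bounds and the hypotheses give Assumption 3.1(a) and (b). Near a global minimizer $\theta^*$,
$$\langle\nabla f(\theta),\theta-\theta^*\rangle=\|J(\theta^*)(\theta-\theta^*)\|^2+o(\|\theta-\theta^*\|^2),$$
which gives Assumption 3.1(c).

The variable $K=C(\|A\|^2+\zeta^2)$ has $\alpha$-tails. It bounds both $\|g\|/(1+\|\nabla f\|)$ and the difference quotient in Assumption 3.2(c). Finally, $g(\theta^*;\xi)=-\zeta J(\theta^*)^\top A$ has all moments of order less than $\nu$, and $\nu>\max\{2,3\alpha/2\}$. So Assumption 3.2(a) and (c) hold.

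**Phase II (Improving steps).** At a non-global critical point $\bar\theta$, we have $F\ne0$ and $J^\top F=0$. Define
$$z=\frac{F}{\|F\|^2}+J(J^\top J)^{-1}(\bar\theta-\theta^\circ).$$
Then $\langle z,F\rangle=1$ and $J^\top z=\bar\theta-\theta^\circ$.

Hence $\theta-\epsilon g$ is arbitrarily close to $\theta^\circ$ when $\theta$ is close to $\bar\theta$, $\sqrt\epsilon A$ is close to $z$, $\zeta$ lies in a fixed bounded set, and $\epsilon$ is small. The vector $\sqrt\epsilon A$ falls in any fixed ball with probability at least $c\epsilon^\alpha$.

All sufficiently small positive values of $f$ are non-critical, because the critical set is compact and the global minimizers are isolated in it. Thus Assumption 3.2(b) holds, and Theorem 3.1 proves sufficiency.

**Phase III (Necessity).** If $S(\alpha)<\infty$, the spurious minimum traps SGD by Theorem 3.2(a). Start in its trapping ball. With positive probability the first $t_0$ measurements are so small that the iterates stay in the ball. Global convergence then fails with positive probability.

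For the second condition we verify (3). Near a global minimizer, $\|F\|\ge c\|\theta-\theta^*\|$ and $\|J^\top F\|\ge c\|F\|$. Consider the event that $A/\|A\|$ is close to $\pm F/\|F\|$, with the sign chosen so that $\zeta\langle A,F\rangle\le0$. It has probability at least $c$ and is independent of $\|A\|$. On this event,
$$\|g\|\ge c\|A\|^2\|\theta-\theta^*\|.$$
This proves (3), so Theorem 3.2(b) applies at every global minimizer. ∎

### 3.5 ReLU Networks

For $W=(w_1,\dots,w_k)\in(\mathbb R^d)^k$, let $h_W(x)=\sum_i\langle w_i,x\rangle_+$. The labels are $h_V(x)$ for a teacher $V=(v_1,\dots,v_k)$. Put
$$r_W=h_W-h_V,\qquad f(W)=\tfrac12\,\mathbb E\,r_W(x)^2 .$$
Write $x=\sqrt R\,u$ with $\|u\|=1$. One step of SGD is
$$w_i\leftarrow w_i-\epsilon_tR\,r_W(u)\,\mathbb I[\langle w_i,u\rangle>0]\,u,\qquad i=1,\dots,k. \tag{5}$$
By homogeneity, $f$ is the same function for standard Gaussian inputs and for Student inputs.

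**Theorem 3.4.** *Let $k\ge2$, and let $\Gamma$ be a positive definite $k\times k$ matrix. There is $d_0=d_0(\Gamma)$ such that the following holds for every $d\ge d_0$, every teacher with Gram matrix $\Gamma$, and $\epsilon_t=\epsilon_1t^{-q}$ with $0<q\le1$.*

*(a) Let the inputs have the Student law with $\nu>2$ degrees of freedom, and let*
$$q\le\frac1{5k\nu}.$$
*Then, from every initialization with distinct nonzero neurons, $W_t$ converges almost surely to a permutation of $V$.*

*(b) Let the inputs be standard Gaussian, or Student with $q>2/\nu$. Then SGD converges to any given nondegenerate minimum of $f$ with positive probability, from an open set of initializations.*

**Remark 1.** Spurious nondegenerate minima occur in the setting of the theorem. Take three coplanar unit teachers at angles of $120^\circ$ in $\mathbb R^4$. They sum to zero, so $h_{-V}=h_V$. The Hessian at $-V$ is positive definite by the argument in Appendix B.4.

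The loss is jointly $C^2$ in nonzero $(W,V)$. Indeed, it is built from the kernel $\|w\|\|v\|(\sin\phi+(\pi-\phi)\cos\phi)/(2\pi)$, where $\phi$ is the angle between $w$ and $v$. A small perturbation making the teachers linearly independent therefore leaves a unique nearby minimum, which is nondegenerate. It is not a permutation of $V$, so it is spurious by Lemma 3.3 below.

By uniqueness and reflection symmetry, its neurons lie in the span of $V$. Each further coordinate only repeats the Hessian block of the fourth. Hence this minimum persists for every $d\ge4$.

A single step of (5) translates all active neurons by the same vector, and neurons that coincide can never separate. We therefore show that SGD stays sufficiently far from such collisions, and then build a route to the teacher from several large steps.

*Proof of Theorem 3.4.* For (b), note that $\|g\|\le CR$ on bounded sets. Apply case 1 of Lemma 3.1 with $\alpha=\nu/2$ for Student inputs, and with any $\alpha>1/q$ for Gaussian inputs. With positive probability, the first $t_0$ inputs are small enough to keep the iterates in the trapping ball.

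For (a), put $\alpha=\nu/2$. The direction $u$ is uniform and independent of $R$. On each compact subset of $(0,\infty)$,
$$\text{the density of }\epsilon_tR\text{ is at least }c\,\epsilon_t^\alpha. \tag{6}$$
Almost surely $u$ is parallel to no $w_i$ and to no $w_i-w_j$. So the neurons remain distinct and nonzero.

**Phase I (Stability).** The following is proved in Appendix B.4.

**Lemma 3.3.** *The global minimizers are the permutations of $V$, and each traps SGD. Moreover, $C_*:=\sup_t\mathbb E\|W_t\|<\infty$.*

Let $B$ be the union of the trapping balls. As in Theorem 3.1, it suffices to show that $B$ is visited infinitely often.

**Phase II (Near-collisions are rare).** Fix $i\ne j$ and let $\Delta_t=w_{i,t}-w_{j,t}$. Step $t$ *splits* the pair if it activates exactly one of the two neurons. Call this event $E_t$. Outside $E_t$ we have $\Delta_{t+1}=\Delta_t$.

A step is *long* if its displacement $\epsilon_tR\,|r_W(u)|$ lies between $3(1+\|W\|)$ and $4(1+\|W\|)$. The next lemma is proved in Appendix B.5.

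**Lemma 3.4.** *There are $d_0$ and $\delta\in(0,1)$, depending only on $\Gamma$, such that the following holds for $d\ge d_0$.*

*(a) $\mathbb E_t\|\Delta_{t+1}\|^{-2}\le(1-c\,\mathbb P_t(E_t))\,\|\Delta_t\|^{-2}+C\epsilon_t^{-2}$.*

*(b) Suppose $\|W_t\|\le M$ and $\|\Delta_t\|\le\delta$. With conditional probability at least $c_M\epsilon_t^{2\alpha}\|\Delta_t\|$, the next one or two steps are all long and the last of them splits the pair.*

Put $Y_t=\|\Delta_t\|^{-2}\,\mathbb I_{E_t}$. Summing (a) gives
$$\sum_{t\le T+1}\mathbb E Y_t\le CT\epsilon_T^{-2}.$$
Also $Y_t+Y_{t+1}\ge\|\Delta_t\|^{-2}\,\mathbb I_{E_t\cup E_{t+1}}$. For large $t$, part (b) therefore gives $\mathbb E_t(Y_t+Y_{t+1})\ge c_M\epsilon_t^{-3}$ whenever $\|W_t\|\le M$ and $\|\Delta_t\|<\epsilon_t^{2\alpha+3}$. Hence
$$\sum_{T/2<t\le T}\mathbb P\big(\|W_t\|\le M,\ \|\Delta_t\|<\epsilon_t^{2\alpha+3}\big)\le C_MT\epsilon_T=o(T). \tag{7}$$

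Call $t$ *good* if $\|W_t\|\le M$ and all pairwise distances are at least $\epsilon_t^{2\alpha+3}$. By (7) and Lemma 3.3, the expected fraction of times up to $T$ that are not good is at most $C_*/M+o(1)$. By Fatou's lemma, the good times have density zero with probability at most $C_*/M$. Kronecker's lemma now gives
$$\mathbb P\Big(\sum_{t\ \mathrm{good}}\frac1t=\infty\Big)\ge1-\frac{C_*}M. \tag{8}$$

**Phase III (Separating the neurons).** Start at a good time $t$. Join two neurons by an edge if their distance is less than $\delta$.

A long step puts every pair that it splits at distance greater than $1$, and leaves all other differences unchanged. So it creates no edge. If it splits an edge, it increases the number of connected components.

At most $k-1$ applications of Lemma 3.4(b) therefore remove all edges. This takes at most $2k-2$ steps, keeps $\|W\|$ below a constant depending on $M$, and has conditional probability at least $c_M\epsilon_t^{(k-1)(4\alpha+3)}$.

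**Phase IV (Reaching the teacher).** The following is proved in Appendix B.6.

**Lemma 3.5.** *Suppose $\|W_t\|\le M$ and all pairwise distances are at least $\delta$. Then, with conditional probability at least $c_M\epsilon_t^{(3k+3)\alpha}$, SGD visits $B$ within $3k+3$ steps.*

We have
$$(k-1)(4\alpha+3)+(3k+3)\alpha\le10k\alpha=5k\nu\le1/q.$$
So from each late good time $t$, SGD visits $B$ within $5k+1$ steps with conditional probability at least $c_M/t$.

Apply Lemma A.1(b) along each residue class modulo $5k+1$. By (8), $B$ is visited infinitely often with probability at least $1-C_*/M$. Letting $M\to\infty$ finishes the proof. ∎

## 4 Overall Conclusions

Under the usual pairing of moments and step-sizes, every nondegenerate local minimum traps SGD. With heavy-tailed data there is a range of slower schedules in which only the global minimizers do. We determined this range exactly for nonlinear regression, and proved that it is nonempty for exactly parameterized ReLU networks.

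The results are asymptotic. Their constants may be exponential in the dimension, so they do not give efficient learning algorithms. For ReLU networks, the exponents between $1/(5k\nu)$ and $2/\nu$ remain open, as do the dimensions below $d_0$.

## Appendix A. Supporting Lemmas

**Lemma A.1** (Robbins and Siegmund, 1971; Williams, 1991, §§12.15 and 14.2).

*(a) Let $X_t,a_t,b_t\ge0$ be functions of $\xi_1,\dots,\xi_{t-1}$ with $\mathbb E_tX_{t+1}\le X_t-a_t+b_t$. Almost surely on $\{\sum b_t<\infty\}$, the sequence $X_t$ converges and $\sum a_t<\infty$.*

*(b) Let $(\mathscr G_n)$ be a filtration and $A_n\in\mathscr G_n$. Almost surely on $\{\sum\mathbb P(A_n\mid\mathscr G_{n-1})=\infty\}$, infinitely many $A_n$ occur.*

*(c) For every event $\mathcal C$ determined by the samples, $\mathbb P_t(\mathcal C)\to\mathbb I_{\mathcal C}$ a.s.*

**Lemma A.2.** *Let $m>1$, $y\in[0,1]$, $y'\ge0$, and $n,h\in\mathbb R^d$ with $\|n\|\le C_0$. If $\|h\|\le1$, assume that*
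$$y'\le y+C_0\|h\|,\qquad\text{and, when }y>0,\qquad y'\le y+\langle n,h\rangle+C_0\|h\|^2/y .$$
*Define the nondecreasing function $Q$ by $Q(0)=0$ and*
$$Q(s)=\begin{cases}y^{m-2}s^2,&0<s\le y,\\ y^{m-1}s+(s\wedge1)^m,&s>y.\end{cases}$$
*The following bounds hold with constants independent of $y$.*

*(a) $(y'\wedge1)^m\le y^m+my^{m-1}\langle n,h\rangle+CQ(\|h\|)$.*

*(b) If $X$ has $\alpha$-tails and $m>\alpha$, then $\mathbb E\,Q(\lambda X)\le C(y^{m-\beta}\lambda^\beta+\lambda^\alpha)$ for all $\lambda>0$.*

*(c) Let $h=-\epsilon g$ with $\epsilon\le1$, where $\|g\|$ has $\alpha$-tails and $\langle n,\mathbb Eg\rangle\ge cy$. If $m$ is large enough in terms of $\alpha$ and $\beta$, then*
$$\mathbb E(y'\wedge1)^m\le(1-c'\epsilon)y^m+C\epsilon^\alpha .$$

## Appendix B. Proofs of Lemmas

### B.1 Proof of Lemma A.2

(a) Suppose $0<\|h\|\le y$. Then $y'\le y(1+z)$, where
$$z=\frac{\langle n,h\rangle}{y}+\frac{C_0\|h\|^2}{y^2}\in[-1,2C_0],\qquad |z|\le\frac{2C_0\|h\|}{y}.$$
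On this interval $(1+z)^m\le1+mz+Cz^2$, which gives the claim.

If $\|h\|>y$, the left side is at most $C(\|h\|\wedge1)^m$, and the linear term is at least $-Cy^{m-1}\|h\|$. The case $h=0$ is immediate.

(b) We have $Q(s)\le y^{m-\beta}s^\beta+(s\wedge1)^m$. Since $m>\alpha$,
$$\mathbb E(\lambda X\wedge1)^m=\int_0^1ms^{m-1}\,\mathbb P(X>s/\lambda)\,ds\le C\lambda^\alpha .$$

(c) Combine (a) and (b). For any $\delta>0$, Young's inequality gives
$$\epsilon^\beta y^{m-\beta}\le\delta\epsilon y^m+C_\delta\,\epsilon^{1+m(\beta-1)/\beta}.$$
Choose $m>\alpha$ so that the last exponent is at least $\alpha$, and then choose $\delta$ small. ∎

### B.2 Proof of Lemma 3.1

Let the local hypotheses hold on the ball of radius $\rho$ about $\theta^*$. Put
$$y_t=\rho^{-1}\big(\|\theta_t-\theta^*\|^2+\sigma_t\big)^{1/2},\qquad U_t=(y_t\wedge1)^m,$$
where $\sigma_t=0$ in cases 1 and 2, and $\sigma_t=\epsilon_t$ in case 3.

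Since $\sigma_t$ is nonincreasing, Lemma A.2 applies when $y_t<1$. We take $y=y_t$, $y'=y_{t+1}$, $h=-\epsilon_tg_t$ and $n=(\theta_t-\theta^*)/(\rho^2y_t)$, with $n=0$ if $y_t=0$. We claim that, for large $t$ and $y_t<1$,
$$\mathbb E_tU_{t+1}\le(1-c\epsilon_t)U_t+b_t, \tag{9}$$
where $b_t$ is deterministic and summable.

*Case 1.* This is Lemma A.2(c).

*Case 2.* Take $m=\beta$. Then $Q(s)\le2s^\beta$ and $\|h\|\le\rho\epsilon_tKy_t$. The expected remainder is at most $C\epsilon_t^\beta U_t$, so (9) holds with $b_t=0$.

*Case 3.* Put $p=3\alpha/2$ and $m=2p-2$, so that $m>\alpha$. Drop the index $t$ and write $a=g(\theta^*;\xi)$. The linear term in Lemma A.2(a) has mean at most $-m\mu\epsilon y^m+C\epsilon^2y^{m-2}$. By monotonicity,
$$Q(\|h\|)\le Q(2\rho\epsilon Ky)+Q(2\epsilon\|a\|).$$
Lemma A.2(b) bounds the mean of the first term by $C(\epsilon^\beta y^m+\epsilon^\alpha y^\alpha)$.

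For the second term, $Q(s)\le2y^{m-2}s^2$ if $m\le2$. If $m>2$, then $m\ge p$ and $Q(s)\le y^{m-2}s^2+s^p$. In both cases we obtain
$$\mathbb E_tU_{t+1}\le y^m-\epsilon y^m\Big[m\mu-C\epsilon^{\beta-1}-C\frac{\epsilon}{y^2}-C\Big(\frac{\epsilon}{y^2}\Big)^{\alpha-1}\Big]+C\epsilon^p,$$
where we used $m-\alpha=2(\alpha-1)$.

Fix a large constant $D$. If $y^2\ge D\epsilon$, the bracket is at least $m\mu/2$ for large $t$. Otherwise $\epsilon/\rho^2\le y^2\le D\epsilon$, so the bracket is bounded and $\epsilon y^m\le C\epsilon^p$. This proves (9) with $b_t=C\epsilon_t^p$.

Now start at a late time $s$, in a ball so small that $U_s+\sum_{t\ge s}b_t\le1/2$. Let $\tau$ be the first time $U_t=1$. The process $U_t+\sum_{j\ge t}b_j$, stopped at $\tau$, is a nonnegative supermartingale. Hence $\mathbb P(\tau<\infty)\le1/2$.

Apply Lemma A.1(a) to the stopped process. On $\{\tau=\infty\}$, the sequence $U_t$ converges and $\sum\epsilon_tU_t<\infty$. Therefore $U_t\to0$. ∎

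### B.3 Proof of Lemma 3.2

If $f(\theta_t)\ge\ell+\delta$, the drift is nonpositive. Otherwise $\theta_t$ lies in a fixed compact set, on which $\nabla f$ is bounded and $\|g\|$ has $\alpha$-tails.

Let $y$ and $y'$ be the values of $(f-\ell)_+/\delta$ at $\theta_t$ and $\theta_t+h$, and let $n=\nabla f(\theta_t)/\delta$. Smoothness gives
$$y'\le\big(y+\langle n,h\rangle+C\|h\|^2\big)_+ .$$
For $y>0$ and $C_0\ge\|n\|^2/4$, the expression $y+\langle n,h\rangle+C_0\|h\|^2/y$ is nonnegative. So the hypotheses of Lemma A.2 hold with a uniform $C_0$.

The gradient norm is bounded away from zero on $f^{-1}([\ell,\ell+\delta])$, so $\langle n,\nabla f\rangle\ge cy$. Apply Lemma A.2(c). ∎

### B.4 Proof of Lemma 3.3

Suppose $h_W=h_V$. Taking even parts gives $\sum_i|\langle w_i,x\rangle|=\sum_a|\langle v_a,x\rangle|$. The gradient of the right side jumps across $k$ distinct hyperplanes. Comparing the jumps gives $w_a=\pm v_a$ after relabeling. Taking odd parts gives $\sum w_a=\sum v_a$, so linear independence forces every sign to be positive.

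Next let $s_n\to0^+$ and $Z_n\to Z$ in $(\mathbb R^d)^k$, with $\|Z\|=1$. Dominated convergence gives
$$s_n^{-2}\langle\nabla f(V+s_nZ_n),s_nZ_n\rangle\longrightarrow\mathbb E\Big(\sum_a\mathbb I[\langle v_a,x\rangle>0]\,\langle z_a,x\rangle\Big)^2 .$$
The sum is piecewise linear in $x$, and its gradient jumps by $z_a$ across $v_a^\perp$. So the limit is positive. By compactness of the unit sphere, $V$ is a nondegenerate minimum. Since $\|g(W;x)\|\le kR\|W-V\|$, case 2 of Lemma 3.1 shows that $V$ traps SGD. The same holds for its permutations.

For the moment bound, note that $\mathbb Eh_W^2\ge\|W\|^2/2$. Hence
$$\langle\nabla f(W),W\rangle=\mathbb E[r_Wh_W]\ge\|W\|^2/4-C .$$
The function $\psi=(1+\|W\|^2)^{1/2}$ satisfies (2), and $\|g\|\le CR\psi$. For large $t$, its drift is therefore at most $-\epsilon_t\psi/8+C\epsilon_t$. This bounds $\mathbb E\psi(W_t)$ uniformly in $t$. ∎

### B.5 Proof of Lemma 3.4

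Put $\kappa=\frac12\lambda_{\min}(\Gamma)^{1/2}$ and $\Lambda=\sum_a\|v_a\|$. Given any $k-1$ vectors, there is a unit vector $x_0$ in the span of $V$ that is orthogonal to all of them. We have $h_V(x_0)+h_V(-x_0)=\sum_a|\langle v_a,x_0\rangle|\ge2\kappa$. So its sign can be chosen to give
$$h_V(x_0)\ge\kappa. \tag{10}$$

*The law of a splitting sample.* Write $u=Z/\|Z\|$, with $Z$ standard Gaussian and independent of $R$. Let $P$ be a plane containing $w_i$ and $w_j$. Up to a null set, splitting depends only on the line $\mathbb Rb$, $\|b\|=1$, spanned by the projection of $Z$ onto $P$.

Condition on a splitting line, and call the resulting law $\mathbb P^b$. Then $Z=\varrho b+Z_\perp$, where $Z_\perp$ is standard Gaussian on $P^\perp$, and $\varrho$ is independent of it with density $\frac12|\varrho|e^{-\varrho^2/2}$. Equivalently, $\mathbb P^b$ has density $\sqrt{\pi/2}\,|\varrho|$ with respect to the standard Gaussian law on the hyperplane $H=\mathbb Rb\oplus P^\perp$.

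*The residual is often large.* Let
$$\tilde r=\sum_{l\ne i,j}\langle w_l,\cdot\rangle_+-h_V .$$
Choose $x_0$ satisfying (10) that lies in $H$ and is orthogonal to these $k-2$ neurons. Under the standard Gaussian law on $H$, write $Z=Z'+\lambda x_0$ with independent components.

With probability at least $1/2$ we have $\sum_a|\langle v_a,Z'\rangle|\le2\Lambda$. For such $Z'$,
$$h_V(Z)\le3\Lambda\ \text{ if }0\le\lambda\le1,\qquad h_V(Z)\ge3\Lambda+4\ \text{ if }\lambda\ge(5\Lambda+4)/\kappa .$$
The student part of $\tilde r$ does not depend on $\lambda$. So $|\tilde r(Z)|\ge2$ throughout at least one of these two ranges. Consequently $|\tilde r(Z)|\ge2$ has Gaussian probability at least some $c_1(\Gamma)>0$.

Choose $\delta=\delta(\Gamma)<\min\{1,\kappa/2\}$ so small that the event
$$\mathcal E=\{|\tilde r(Z)|\ge2,\ \ \delta\le|\varrho|\le1/\delta\}$$
has Gaussian probability at least $c_1/2$. Then $\mathbb P^b(\mathcal E)\ge c_0:=\delta c_1/2$. This constant does not depend on $d$ or $W$.

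Since $\langle w_i,b\rangle$ and $\langle w_j,b\rangle$ have opposite signs, the pair contributes at most $\|\Delta_t\|\,|\varrho|$ to $h_W(Z)$. Therefore
$$|r_W(Z)|\ge1\quad\text{on }\mathcal E,\ \text{ provided }\|\Delta_t\|\le\delta. \tag{11}$$

*Proof of (a).* A splitting step adds a multiple of $u$ to $\Delta_t\in P$. Hence $\|\Delta_{t+1}\|\ge\|\Delta_t\|\,\|Z_\perp\|/\|Z\|$, and
$$\|\Delta_{t+1}\|^{-2}\le\|\Delta_t\|^{-2}\Big(1+\frac{\varrho^2}{\|Z_\perp\|^2}\Big),\qquad \mathbb E^b\frac{\varrho^2}{\|Z_\perp\|^2}=\frac2{d-4}. \tag{12}$$
If $\|\Delta_t\|>\delta$, this already proves (a) after enlarging $C$.

Otherwise, (11) shows that on $\mathcal E$ the component of $\Delta_{t+1}$ in $P^\perp$ has norm at least $\epsilon_tR\|Z_\perp\|/\|Z\|^2$. For $d\ge5$, both $R^{-2}$ and $\|Z\|^4/\|Z_\perp\|^2$ are integrable. Using (12) outside $\mathcal E$, we get
$$\mathbb E^b\|\Delta_{t+1}\|^{-2}\le\Big(1-c_0+\frac2{d-4}\Big)\|\Delta_t\|^{-2}+C\epsilon_t^{-2}.$$
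Take $d_0\ge\max\{k,\,5+4/c_0\}$ and average over the splitting lines.

*Proof of (b).* Constants may now depend on $M$ and $d$. Let $\Pi$ be the orthogonal projection onto $\Delta_t^\perp$, and let $\phi$ be the angle between the two neurons. The probability of a split is
$$\frac\phi\pi\ge\frac{\sin\phi}\pi=\frac{\|\Delta_t\|\,\|\Pi w_i\|}{\pi\|w_i\|\|w_j\|}. \tag{13}$$

Choose $x_0$ satisfying (10) and orthogonal to all $w_l$ with $l\ne j$. Then $r_W(x_0)\le\delta-\kappa\le-\kappa/2$. So $r_W\le-\kappa/4$ on a spherical cap of radius $c$ about $x_0$. Half of this cap activates $w_i$.

Let $\lambda=\epsilon_tR|r_W(u)|$. By (6), the joint density of $(u,\lambda)$ is at least $c\epsilon_t^\alpha$ when $u$ is in this half-cap and the step is long. The spherical measure of $\{u:\|\Pi(w_i+\lambda u)\|\le c'\}$ tends to zero with $c'$, uniformly in $w_i$ and $\lambda\ge1$. Hence, with probability at least $c\epsilon_t^\alpha$, the first step is long, activates $w_i$, and leaves $\|\Pi w_i\|\ge c'$.

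If this step splits the pair, we are done. If not, $\Delta_{t+1}=\Delta_t$, and by (13) the next step splits the pair with probability at least $c\|\Delta_t\|$. Given a split, (11) and the tightness of $\|Z\|$ give $|r_W(u)|\ge c$ with probability at least $c$. Given such a direction, the step is long with probability at least $c\epsilon_t^\alpha$, by (6). Multiplying these bounds proves (b). ∎

### B.6 Proof of Lemma 3.5

Assume $W=W_t\notin B$. Constants may depend on $M$, $\delta$ and $B$, but not on $W$.

*Choice of a direction.* Consider the compact set of tuples $(W,\omega_1,\dots,\omega_k)$ with $\|W\|\le M$, $W\notin B$, $\|\omega_i\|=1$ and $w_i=\|w_i\|\omega_i$. We claim that the continuous function
$$\max_{\|u\|=1}\ |r_W(u)|\sum_i\langle\omega_i,u\rangle_+$$
is positive on this set.

If not, $r_W$ vanishes on each half-space $\{\langle\omega_i,u\rangle\ge0\}$. We have $r_W(u)-r_W(-u)=\langle b,u\rangle$ with $b=\sum w_i-\sum v_a$. If $b=0$, then $r_W\equiv0$, which contradicts $W\notin B$. If $b\ne0$, then every $\omega_i$ is parallel to $b$. In that case $h_W$ and $r_W$ both vanish on $b^\perp$, which contradicts (10) since $k\ge2$.

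So there is a cap of radius $c$ on which $|r_W|\ge c$ and some neuron is active. After removing finitely many thin bands from it, we find a unit vector $e$ in the cap such that
$$|\langle z,e\rangle|\ge c\|z\|\qquad\text{for all }z=w_i\text{ and all }z=w_i-w_j .$$
Call $\langle w_i,e\rangle$ the *height* of neuron $i$. Any two heights differ by at least $8\gamma$, for a constant $\gamma\in(0,1/8)$.

*A route to the teacher.* A *move* $(u,\lambda)$ adds $\lambda u$ to every neuron that is active at $u$. It is allowed when $\lambda\,r_W(u)<0$, where $W$ is the current state. It is then the step (5) with $\epsilon_tR=|\lambda/r_W(u)|$. Put $N_0=2M+2+\sum_a\|v_a\|$.

If $r_W(e)<0$, first make the move $(e,N_0)$, after which $r_W(e)\ge1$. In either case, use a move with direction $e$ to put the active neurons $N_0$ below their original heights. Now all heights are negative, they still differ by at least $8\gamma$, and $r_W(-e)\ge1$.

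Fix a large constant $N$. For $a=1,\dots,k$, let $w$ be the highest neuron not yet placed, and proceed as follows.

1. With a move of direction $-e$, raise all neurons until $w$ has height $\gamma$ or $3\gamma$. Choose a height that gives $|r_W(e)|\ge\gamma$. All other heights are at most $-5\gamma$.
2. If $r_W(e)<0$, make the move $(e,N_0)$, which raises only $w$. Now $r_W(e)\ge\gamma$.
3. Place $w$ at $v_a+(s-N)e$, where $s$ is the total of the raises made in item 1 so far.

We check that item 3 is a single allowed move. The number $s$ and the norms of the unplaced neurons are bounded independently of $N$. So the required displacement is $-\lambda u$, with $\lambda=N+O(1)$ and $\|u-e\|=O(1/N)$. For large $N$, this direction activates only $w$ and has $r_W(u)\ge\gamma/2$. After the move all heights are negative and $r_W(-e)\ge1$, so the next round can begin.

After $k$ rounds, the neurons form a permutation of $V$ translated by $(s-N)e$. One last move with direction $-e$ raises them onto the teacher. The route has at most $3k+3$ moves.

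*Probability of following the route.* Along the route $\|W\|\le C$, and both $|\lambda|$ and $|r_W(u)|$ lie in $[c,C]$. At each move, every neuron satisfies one of two conditions:

- $|\langle w_i,u\rangle|\ge c$; or
- it has not yet moved, and $|\langle w_i,u\rangle|\ge c\|w_i\|$.

For a fixed activation pattern, the update (5) is Lipschitz in $(W,u,\epsilon_tR)$ on bounded sets. A neuron that has not moved carries no error.

By induction over the moves, there is therefore a constant $\delta'>0$ with the following property. If each actual pair $(u,\epsilon_tR)$ is within $\delta'$ of the planned pair, then all activation patterns agree with the plan and the final state lies in $B$. By (6), each step meets this requirement with probability at least $c\epsilon_t^\alpha$. Independence of the samples completes the proof. ∎
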